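# Robust Cache-aided Nonlinear Function Retrieval from Coded Servers: Asymptotically Optimal Load at Sublinear Memory for Two Families of MDS Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A library of $N$ files is stored at $H$ servers with an $(H,L)$ Maximum Distance Separable (MDS) code, where $2\le L<H$. Each of $K$ users has a cache of $M$ files. It must decode, without error and from any $L$ servers, a function applied to the files symbol by symbol. Yan and Tuninetti studied linear functions. This work allows arbitrary ones.

By exchanging the roles of placement and delivery in a Placement Delivery Array (PDA), we achieve the load $\frac HL\cdot\frac N{M+1}$, with demand privacy, for every class of functions and sufficiently long files. We then prove a converse that assumes neither linear coding nor uncoded placement. Fix the field and the code, let $N\to\infty$ with $K(M+1)=o(N)$, and suppose that all polynomials of degree at most four may be demanded. The optimal load is
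$$(1+o(1))\,\frac HL\cdot\frac{EN}{E+LM},$$
with $E=L$ for codes that remain MDS when the uncoded subfiles are appended, and with $E=H-L$ for systematic codes with $H<2L$. If also $M/\sqrt N\to\infty$, the same load is optimal under security against a wiretapper and demand privacy against colluding users and colluding servers.

## I. Introduction

Coded caching, due to Maddah-Ali and Niesen (MAN) [1], uses memory at the users to reduce traffic on a shared link. Caches are filled in a *placement phase*, before the demands are known. The demands are served in a *delivery phase*. This paper asks how much a cache helps when the library is erasure coded across several servers and the users want to compute on it.

*Linear Function Retrieval.* Wan et al. [2] extended coded caching to demands that are linear combinations of files. Yan and Tuninetti [3] added demand privacy and the security requirement of [4]. They used superposed keys within the PDA framework of [5].

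*MDS Coded Servers and Robustness.* In [6], Yan and Tuninetti placed the library on $H$ coded servers, any $L$ of which must suffice for decoding. Their load is $H/L$ times that of the single-server scheme, and it is within a constant factor of optimal outside one small-memory regime. The construction needs linear demands, because it relies on the demanded function commuting with the storage code.

*Nonlinear Functions of Coded Data.* Lagrange coded computing [7] evaluates a polynomial of degree $d$ directly on Reed–Solomon coded data and needs $d(L-1)+1$ responses. Private polynomial computation [8], [9] builds on this method. These schemes do not use user caches, and for $d\ge2$ this threshold exceeds $L$. Cai et al. [10] recently studied caches at distributed sources, for linear demands, and determined the load within a factor of four.

*Converse Bounds.* Converses that allow arbitrary coding usually lose a constant factor. The factor is about two for the MAN problem in [11]. It is four in [12] for requests that change from symbol to symbol. With one user, our problem is an amortized simultaneous-message problem, in which the cache is the message of a party that sees the data but not the function. Counting arguments for such problems are classical [13], [14], and they also give bounds only up to constant factors.

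### A. Contributions and Paper Organization

We keep the model of [6], with $2\le L<H$, and enlarge the set of demands. We call the result Robust, Secure and Private General Function Retrieval (RSP-GFR). Our contributions are as follows.

1. We obtain an RSP-GFR scheme from any PDA with enough columns. It decodes from any $L$ servers, whatever the degree of the demanded functions. The files must be very long.

2. We prove a lower bound on the load of each server, for every MDS code and for arbitrary zero-error schemes. It applies when polynomials of degree four may be demanded and $N\to\infty$ with $K(M+1)=o(N)$.

3. Under these assumptions, the bounds have the same leading term, including its constant, for two families of codes. These are fully coded MDS codes, such as Lagrange encoding, and systematic MDS codes of rate above $1/2$. With security, the match needs $M/\sqrt N\to\infty$. With robust correctness alone, it holds down to $M=0$.

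4. For quadratic demands, and queries that do not depend on the files, we give a non-asymptotic bound. For a fixed code and $M=o(N)$, it already has the order $N/(M+1)$.

Two features of the results in [6] are therefore special to linear demands. In the regime above, the optimal load is not $H/L$ times the single-server load, and it depends on which MDS code is used.

Section II defines the model. Section III recalls PDAs and gives an example. Section IV states the results, which are proved in Sections V–VIII. Section IX gives numerical values, and Section X concludes.

### B. Notation Convention

We write $[n]=\{1,\ldots,n\}$ and $X_{\mathcal A}=(X_i)_{i\in\mathcal A}$. The unit vectors of $\mathbb F_q^L$ are $\mathbf e_1,\ldots,\mathbf e_L$, and $\langle\mathbf u,\mathbf v\rangle=\sum_l u_lv_l$. Entropy and mutual information are denoted by $\mathsf H$ and $\mathsf I$. All random variables take finitely many values.

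## II. System Model

Let $2\le L<H$. The files $W_1,\ldots,W_N$ are independent and uniform on $\mathbb F_q^B$. File $W_n$ consists of $L$ subfiles $W_{n,1},\ldots,W_{n,L}$, each of length $b=B/L$. Let $G=[g_{l,h}]$ be the $L\times H$ generator matrix of an MDS code, with columns $\mathbf g_1,\ldots,\mathbf g_H$. Server $h$ stores
$$\overline W_{n,h}=\sum_{l\in[L]}g_{l,h}W_{n,l},\qquad n\in[N].$$

The demands belong to an $\mathbb F_q$-linear space $\mathcal F$ of functions $f:\mathbb F_q^N\to\mathbb F_q$. The vector $W_f\in\mathbb F_q^B$ is obtained by applying $f$ to the $N$ file symbols at each position. Its subfiles are $W_{f,1},\ldots,W_{f,L}$. Note that $W_f$ is linear in $f$. The model of [6] is the case in which $\mathcal F$ consists of the linear functions.

*Placement Phase.* The servers share a random variable $V$, and user $k$ has private randomness $P_k$. User $k$ stores
$$Z_k=\varphi_k(P_k,V,W_{[N]})\in\mathbb F_q^{\lfloor MB\rfloor}.$$

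*Delivery Phase.* User $k$ draws a demand $f_k$ from a distribution with full support on $\mathcal F$. The demands, the files, $V$ and $P_1,\ldots,P_K$ are mutually independent. User $k$ sends server $h$ a query $Q_{k,h}$, which is a function of $(f_k,Z_k)$ and may have any length. Server $h$ broadcasts
$$X_h=\phi_h(V,Q_{[K],h},\overline W_{[N],h})\in\mathbb F_q^{\lfloor R_hB\rfloor}.$$
The load is $R=\sum_hR_h$.

An RSP-GFR scheme satisfies the following conditions for all $k\in[K]$, all $\mathcal L\subseteq[H]$ of size $L$, and all nonempty $\mathcal S\subseteq[K]$:
$$\begin{aligned}
&\text{[Robust Correctness]}&&\mathsf H(W_{f_k}\mid X_{\mathcal L},f_k,Z_k)=0,\\
&\text{[Security]}&&\mathsf I(W_{[N]};X_{[H]})=0,\\
&\text{[User-side Privacy]}&&\mathsf I(f_{[K]\setminus\mathcal S};Z_{\mathcal S},X_{[H]},f_{\mathcal S}\mid W_{[N]})=0,\\
&\text{[Server-side Privacy]}&&\mathsf I(f_{[K]};Q_{[K],[H]},\overline W_{[N],[H]},V)=0.
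\end{aligned}$$

*Objective.* A pair $(M,R)$ is achievable if, for every $\epsilon>0$, some scheme with some file length has memory below $M+\epsilon$ and load below $R+\epsilon$. The least achievable load is $R^*_{\rm RSP}(M)$.

In asymptotic statements, $q,L,H,G$ are fixed and $N\to\infty$. The quantities $M$, $K$ and $\mathcal F$ may depend on $N$.

**Remark 1 (Less constrained systems).** The RP-GFR system drops security. The R-GFR system keeps only robust correctness. Their optimal loads satisfy $R^*_{\rm R}(M)\le R^*_{\rm RP}(M)\le R^*_{\rm RSP}(M)$.

**Remark 2 (Oblivious queries).** We call the queries *oblivious* if each $Q_{k,h}$ is determined by $(f_k,P_k)$. The schemes in [6] and in this paper have oblivious queries. The model also allows users to upload cached data to the servers. Our converse covers this when $K(M+1)=o(N)$.

Server $h$ is *systematic for subfile $l$* if $\mathbf g_h$ is a multiple of $\mathbf e_l$. By the MDS property, each subfile has at most one such server. Let $H_0$ be the number of systematic servers, and put
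$$E=\min\{L,H-H_0\},\qquad \chi=\begin{cases}1,&E<L,\\0,&E=L.\end{cases}$$
Thus $E\ge1$ is the largest number of subfiles that a set of $L$ servers can fail to hold in uncoded form.

**Definition 1.** The code is *fully coded* if $[I_L\mid G]$ also generates an MDS code. In that case $E=L$. The code is *high-rate systematic* if $G=[I_L\mid G']$ and $H<2L$. In that case $E=H-L$.

Lagrange encoding is fully coded when its evaluation points differ from its interpolation points.

## III. PDAs and a Toy Example

### A. Placement Delivery Array

**Definition 2 ([5]).** A $(J,F,Z,S)$ PDA is an $F\times J$ array $\mathbf A=[a_{i,j}]$ over $\{*\}\cup[S]$. Each column has $Z$ stars, and each symbol of $[S]$ occurs. Whenever two distinct entries satisfy $a_{i,j}=a_{i',j'}\in[S]$, we have $i\ne i'$, $j\ne j'$ and $a_{i,j'}=a_{i',j}=*$.

For $t\in[J]$, the MAN-PDA is a $\big(J,\binom Jt,\binom{J-1}{t-1},\binom J{t+1}\big)$ PDA [5]. It satisfies
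$$\frac ZF=\frac tJ,\qquad \frac SF=\frac{J-t}{t+1}.\tag{1}$$

Normally the columns are users, the stars are cached, and the ordinary symbols are transmitted. Here the columns are tuples of queries, the stars are transmitted, and the ordinary symbols are cached.

This exchange of roles has precedents. Aravind et al. [15] used it for private caching with two users and two files, and coded placement with uncoded delivery appears in [16]. Applebaum and Arkis [17] likewise make a cost independent of the function class by using very long messages.

### B. A Toy Example

Take $K=1$ and the binary $(3,2)$ code whose servers store $W_{[N],1}$, $W_{[N],2}$ and their sum. Suppose the user will ask for one of three arbitrary functions $f^1,f^2,f^3$. We ignore security and privacy here and use
$$\mathbf A=\begin{bmatrix}*&1&2\\1&*&3\\2&3&*\end{bmatrix}.$$
Split each subfile into three packets, indexed by a third subscript.

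*Placement Phase.* For $l=1,2$, the user caches
$$C_{l,1}=W_{f^1,l,2}+W_{f^2,l,1},\quad C_{l,2}=W_{f^1,l,3}+W_{f^3,l,1},\quad C_{l,3}=W_{f^2,l,3}+W_{f^3,l,2}.$$

*Delivery Phase.* For the demand $f^j$, each server sends packet $j$ of all its coded subfiles. Take $j=1$. Any two servers reveal $W_{[N],[2],1}$, on which the user evaluates all three functions. It then obtains $W_{f^1,l,2}$ from $C_{l,1}$ and $W_{f^1,l,3}$ from $C_{l,2}$.

*Performance.* The scheme achieves $(M,R)=(1,N/2)$, and no server evaluates a nonlinear function.

The memory can be halved. Any two servers include a systematic one, which can send its subfile of the demanded function directly. The user then needs only the sums $C_{1,s}+C_{2,s}$. This gives $(M,R)=(1/2,\,N/2+1)$.

## IV. Main Results

### A. PDA Based RSP-GFR Schemes

**Theorem 1.** For any $N,K,G,\mathcal F$ and any $(J,F,Z,S)$ PDA with $J\ge|\mathcal F|^K$, the pair
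$$(M,R)=\left(\frac EL\cdot\frac SF+\chi+\frac{NZ}F,\ \ \frac HL\cdot\frac{NZ}F+\chi K\right)\tag{2}$$
is achievable in the RSP-GFR system with oblivious queries. In the RP-GFR system, the term $NZ/F$ can be removed from $M$. In the R-GFR system, the term $\chi$ can be removed from $M$ as well. For every $G$, these statements also hold with $(E,\chi)$ replaced by $(L,0)$.

### B. Optimality of MAN-PDA Based Schemes

Let $\mathcal L$ be a set of $L$ servers and let $h\in\mathcal L$. There is a unique $\mathbf u\in\mathbb F_q^L$ with
$$\langle\mathbf u,\mathbf g_h\rangle=1,\qquad\langle\mathbf u,\mathbf g_{h'}\rangle=0\quad\text{for }h'\in\mathcal L\setminus\{h\}.\tag{3}$$
Define
$$\mathcal E(h,\mathcal L)=\{l:\ u_l\ne0\text{ and }h\text{ is not systematic for }l\},\qquad E_h=\max_{\mathcal L\ni h}|\mathcal E(h,\mathcal L)|.$$
The set $\mathcal E(h,\mathcal L)$ lists the subfiles whose recovery from $\mathcal L$ involves server $h$ and at least one other server. Lemma 1 below shows that $E_h\ge1$.

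**Theorem 2.** Suppose that $\mathcal F$ contains all polynomials of degree at most four and that $K(M+1)=o(N)$. Every sequence of schemes satisfying robust correctness has
$$R_h\ge(1-o(1))\,\frac1L\cdot\frac{E_hN}{E_h+LM}\qquad\text{for all }h\in[H].\tag{4}$$
For schemes with oblivious queries, (4) holds for arbitrary $K$ whenever $M=o(N)$.

Theorem 2 places no restriction on the file length or on the form of the placement, delivery and decoding functions. Put
$$\Lambda(M)=\frac HL\cdot\frac{EN}{E+LM}.$$

**Theorem 3.** Let the code be fully coded or high-rate systematic, and let $\mathcal F$ contain all polynomials of degree at most four. If $K(M+1)=o(N)$ and $M/\sqrt N\to\infty$, then
$$R^*_{\rm RSP}(M)=(1+o(1))\,\Lambda(M).$$

**Remark 3 (Comparison with a single server).** For any $\mathcal F$, a single server meets all four conditions with $M=1$ and $R=K$. As in [3], user $k$ caches $W_{p_k}+V_k$ and receives $W_{f_k+p_k}+V_k$, where $p_k\in\mathcal F$ and $V_k\in\mathbb F_q^B$ are uniform. In the regime of Theorem 3, the optimal load therefore exceeds $H/L$ times the single-server load by a factor $\Omega(N/(KM))$, which tends to infinity.

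### C. Less Constrained Systems and Quadratic Demands

**Theorem 4.** Let the code and $\mathcal F$ be as in Theorem 3, and let $M\ge0$ satisfy $K(M+1)=o(N)$. Then
$$R^*_{\rm R}(M)=(1+o(1))\,\Lambda(M).$$
The same holds for $R^*_{\rm RP}(M)$ if the code is fully coded or if $M\to\infty$.

**Remark 4 (Many users and other codes).** Suppose that the code is fully coded and only oblivious queries are allowed. Then Theorems 3 and 4 hold for arbitrary $K$, with $M=o(N)$ in place of $K(M+1)=o(N)$.

For other MDS codes, under the remaining hypotheses of these theorems, our bounds differ asymptotically by a factor of at most $E$. For systematic codes with $H\ge2L$, the factor is at most $L/(L-1)$.

**Theorem 5.** Suppose that $\mathcal F$ contains all quadratic forms. For all $N,K,M,G$, every robustly correct scheme with oblivious queries has
$$R\ge\frac H{2L}\left\lfloor\frac N{2LM+2}\right\rfloor.$$

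**Remark 5 (Subpacketization).** The scheme splits each file into $LF$ packets. For MAN-PDAs, this number is in general exponential in $|\mathcal F|^K$. The results describe the limit of long files, and we make no claim of practicality.

## V. Proof of Theorem 1

Label $|\mathcal F|^K$ columns of the PDA by the tuples $\boldsymbol\theta=(\theta_1,\ldots,\theta_K)\in\mathcal F^K$, and leave the other columns unused. Split each subfile into $F$ packets. The packet $W_{f,l,i}$ is then a function of $W_{[N],l,i}$.

Fix an $E\times L$ matrix $[\psi_{e,l}]$ in which any $E$ columns are linearly independent. A Vandermonde matrix over an extension of $\mathbb F_q$ will do. We choose $B$ so that packets can be viewed as vectors over that extension.

*Placement Phase.* The shared randomness $V$ consists of independent uniform keys. There is a packet-size key $V_{n,l,z}$ for each $(n,l,z)\in[N]\times[L]\times[Z]$. If $\chi=1$, there is also a subfile-size key $V'_{k,l}$ for each $(k,l)\in[K]\times[L]$.

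User $k$ draws $p_k$ uniformly from $\mathcal F$ and forms
$$C_{k,l,s}=\sum_{(i,\boldsymbol\theta):\ a_{i,\boldsymbol\theta}=s}W_{\theta_k-p_k,\,l,\,i}.\tag{5}$$
It caches $p_k$ together with:

- (a) the packets $\sum_l\psi_{e,l}C_{k,l,s}$, for $e\in[E]$ and $s\in[S]$;
- (b) if $\chi=1$, the superposed keys $W_{p_k,l}+V'_{k,l}$, for $l\in[L]$;
- (c) all the keys $V_{n,l,z}$.

*Delivery Phase.* User $k$ sends $\theta_k=f_k+p_k$ to every server. Let $i_1<\dots<i_Z$ be the rows with a star in column $\boldsymbol\theta$. Server $h$ broadcasts $\boldsymbol\theta$ and
$$\overline W_{n,h,i_z}+\sum_lg_{l,h}V_{n,l,z},\qquad n\in[N],\ z\in[Z].\tag{6}$$
If $\chi=1$ and server $h$ is systematic for subfile $l$, it also broadcasts
$$W_{\theta_k,l}+V'_{k,l},\qquad k\in[K].\tag{7}$$

*Robust Correctness.* Across the servers, (6) is the MDS encoding of $(W_{n,l,i_z}+V_{n,l,z})_{l\in[L]}$. From any $L$ servers and (c), user $k$ recovers $W_{[N],[L],i}$ for every star row $i$ of column $\boldsymbol\theta$. It can evaluate any function on those rows.

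Now let $a_{i,\boldsymbol\theta}=s\in[S]$. The term of (5) indexed by $(i,\boldsymbol\theta)$ is $W_{f_k,l,i}$. By Definition 2, every other term lies in a star row of column $\boldsymbol\theta$, so the user can cancel it. From (a), the user therefore obtains
$$\sum_l\psi_{e,l}W_{f_k,l,i},\qquad e\in[E].\tag{8}$$
If $E=L$, these sums determine $W_{f_k,[L],i}$.

If $E<L$, any $L$ servers include at least $L-E$ systematic ones. For each of them, subtracting (b) from (7) gives $W_{f_k,l}$. At most $E$ unknown packets remain in (8), and they are determined.

*Security.* The signals are functions of $\boldsymbol\theta$, the packets $W_{n,l,i_z}+V_{n,l,z}$, and (7). Each of these packets and subfiles carries its own uniform key, and $\boldsymbol\theta$ is independent of the files. Hence $X_{[H]}$ is independent of $W_{[N]}$.

*User-side Privacy.* The tuple $(W_{[N]},Z_{\mathcal S},X_{[H]},f_{\mathcal S})$ is a function of $(W_{[N]},V,p_{\mathcal S},f_{\mathcal S},\theta_{[K]\setminus\mathcal S})$. The latter is independent of $f_{[K]\setminus\mathcal S}$, because the $p_k$ are independent and uniform.

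*Server-side Privacy.* For the same reason, $(\boldsymbol\theta,W_{[N]},V)$ is independent of $f_{[K]}$.

*Performance.* Parts (a), (b) and (c) occupy $ES/(LF)$, $\chi$ and $NZ/F$ files, respectively. The signals (6) have total load $HNZ/(LF)$, and the signals (7) have total load at most $\chi K$. The lengths of $p_k$ and $\boldsymbol\theta$ do not grow with $B$. This proves (2).

Without security, set all keys in $V$ to zero, which removes (c). Without privacy either, set $p_k=0$, which removes (b). Finally, the proof for $(E,\chi)=(L,0)$ used only the MDS property, so it applies to every $G$. ∎

## VI. The Converse (Proofs of Theorems 2 and 5)

### A. Hiding Files from a Server

**Lemma 1.** For every code and every $h$, $E_h\ge1$. For fully coded and high-rate systematic codes, $E_h\ge E$. For systematic codes with $H\ge2L$, $E_h\ge L-1$.

*Proof.* If server $h$ is not systematic, the first claim follows from $\mathbf u\ne\mathbf 0$. Suppose that $h$ is systematic for $l$. Row $l$ of $G$ has at most $L-1$ zeros, so $g_{l,h'}\ne0$ for some $h'\ne h$. Choose $\mathcal L$ containing $h$ and $h'$. By (3), $\mathbf u$ is not a multiple of $\mathbf e_l$, so $\mathcal E(h,\mathcal L)$ is nonempty.

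A nonzero codeword of an MDS code of dimension $L$ has at most $L-1$ zeros, and (3) already prescribes $L-1$ of them. For a fully coded code, this forces $u_l\ne0$ for all $l$. No server is systematic, so $E_h=L$.

For a systematic code, the same argument shows that $\mathcal E(h,\mathcal L)$ contains $[L]\setminus\mathcal L$. The size of this set is the number of parity servers in $\mathcal L$. We can choose $\mathcal L\ni h$ with at least $\min\{H-L,L-1\}$ parity servers. ∎

Fix a server $h$ and a set $\mathcal L$ attaining $E_h$. Write $\mathcal E=\mathcal E(h,\mathcal L)$. For $l\in\mathcal E$, the column $\mathbf g_h$ is not a multiple of $\mathbf e_l$. Hence there is a vector $\mathbf u'_l$ whose $l$-th entry is $1$ and which satisfies $\langle\mathbf u'_l,\mathbf g_h\rangle=0$.

For $\mathbf v\in\mathbb F_q^L$ and $y\in\mathbb F_q^b$, let $\mathbf v\otimes y$ be the file with subfiles $v_1y,\ldots,v_Ly$. Server $h'$ stores $\langle\mathbf v,\mathbf g_{h'}\rangle y$ for this file. Consequently:

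- for a file $\mathbf u\otimes y$, every server in $\mathcal L\setminus\{h\}$ stores zero;
- for a file $\mathbf u'_l\otimes y$, server $h$ stores zero.

Fix a realization of $(V,P_{[K]})$ that has positive probability. The scheme is now deterministic. Since decoding is error free, it is correct for every library and every tuple of demands. We may therefore run it on libraries of our choice.

### B. Proof of Theorem 5

Let $t=\lfloor2LM\rfloor+1$ and $n=\lfloor N/(t+1)\rfloor$. We may assume $n\ge1$. Name $n(t+1)$ of the variables $x_{\alpha,\gamma}$ and $x'_\alpha$, where $\alpha\in[n]$ and $\gamma\in[t]$. Consider $t$ deliveries. In delivery $\gamma$, user 1 demands $\sum_\alpha x'_\alpha x_{\alpha,\gamma}$ and the other users demand zero.

For each $d\in[n]$, form a library as follows. File $x_{\alpha,\gamma}$ is $\mathbf u\otimes Y_{\alpha,\gamma}$, where the $Y_{\alpha,\gamma}\in\mathbb F_q^b$ are arbitrary and do not depend on $d$. File $x'_d$ is $\mathbf u'_l\otimes(1,\ldots,1)$ for a fixed $l\in\mathcal E$. All other files are zero.

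The queries are oblivious. Hence the $t$ signals of server $h$ do not depend on $d$, and the signals of $\mathcal L\setminus\{h\}$ do not depend on $Y$. Subfile $l$ of the function decoded in delivery $\gamma$ is $u_lY_{d,\gamma}$.

Thus the $t$ signals of server $h$ and the $n$ caches of user 1, one for each $d$, determine $Y$. Counting gives $ntb\le tR_hLb+nMLb$, so
$$R_h\ge\frac nL\Big(1-\frac{LM}t\Big)\ge\frac n{2L}.$$
Sum over $h$ and use $t+1\le2LM+2$. ∎

### C. A Lookup Problem

To obtain the exact constant, we let the address $d$ vary from position to position, and we use many address sequences.

Let $\Sigma$ be a finite alphabet with $|\Sigma|\ge2$. For $Y=(Y_1,\ldots,Y_b)\in(\Sigma^n)^b$ and $\mathbf d=(d_1,\ldots,d_b)\in[n]^b$, define
$$Y[\mathbf d]=\big(Y_1(d_1),\ldots,Y_b(d_b)\big)\in\Sigma^b.$$

**Lemma 2.** For every $\epsilon\in(0,1)$ there is a constant $C=C(\epsilon)$ with the following property. Let $n\ge C$, $m\ge C\ln(n|\Sigma|)$ and $b\ge1$. Let $Y\in(\Sigma^n)^b$ and $D_1,\ldots,D_m\in[n]^b$ be independent and uniform, and put $D=D_{[m]}$. Suppose that:

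1. $T_0$ is a function of $(Y,D)$;
2. for each $j\in[m]$, $U_j$ is a function of $(Y,T_0)$;
3. for each $j\in[m]$, $Y[D_j]$ is a function of $(U_j,T_0,D)$.

Measure information in units of $b\ln|\Sigma|$ nats. If $\mathsf H(T_0)\le\mu$ and $\mathsf H(U_j)\le\rho n$ for all $j$, then
$$\rho\ge\frac1{1+\mu}-\epsilon.$$

The proof is in Section VII. The setting is essentially the file selection network of [12], with our signals $U_j$ in the role of its caches. It matters here that $m$ need only be logarithmic in $n|\Sigma|$, because the addresses must be stored inside the library.

### D. Proof of Theorem 2

Put $K'=K$ for the first statement and $K'=1$ for the second. In both cases $K'(M+1)=o(N)$. Fix $\zeta\in(0,1/2)$, let $C=C(\zeta^2)$, and define
$$\bar M=\frac{LM}{E_h},\qquad t=\lfloor\zeta\bar M\rfloor+1,\qquad\omega=E_hK't,$$
$$\nu=\left\lfloor\sqrt{(1-\zeta)N/\omega}\right\rfloor,\qquad n=\nu^2,\qquad m=\lceil C\ln(nq^\omega)\rceil.$$
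Since $\omega\le LK'(M+1)=o(N)$, we have $\nu\to\infty$ and $\omega n=(1-\zeta-o(1))N$.

*The demands.* Let $l\in\mathcal E$, $k\in[K']$, $\gamma\in[t]$, $j\in[m]$ and $\alpha,\beta\in[\nu]$. We use the following variables:

- $\omega n$ data variables $x_{l,k,\gamma,\alpha,\beta}$;
- $2E_hm\nu$ address variables $x'_{j,l,\alpha}$ and $x''_{j,l,\beta}$;
- $E_h$ tag variables $\tau_l$.

The number of address and tag variables is $O(\nu(\omega+\ln\nu))=o(\omega\nu^2)=o(N)$. So for large $N$, all these variables fit among the $N$ files. Define the quartic polynomials
$$f_{j,k,\gamma}=\sum_{l\in\mathcal E}\ \sum_{\alpha,\beta\in[\nu]}\tau_l\;x'_{j,l,\alpha}\;x''_{j,l,\beta}\;x_{l,k,\gamma,\alpha,\beta}.$$
In delivery $(j,\gamma)$, each user $k\in[K']$ demands $f_{j,k,\gamma}$. Any other user demands zero.

*The library.* Let $\Sigma=\mathbb F_q^{\mathcal E\times[K']\times[t]}$, so that $|\Sigma|=q^\omega$. Identify $[n]$ with $[\nu]^2$, and draw $Y$ and $D$ as in Lemma 2.

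- File $x_{l,k,\gamma,\alpha,\beta}$ is $\mathbf u\otimes y$, where $y_i$ is component $(l,k,\gamma)$ of $Y_i(\alpha,\beta)$.
- File $x'_{j,l,\alpha}$ is $\mathbf u'_l\otimes y$, where $y_i=1$ if the $i$-th entry of $D_j$ has first coordinate $\alpha$, and $y_i=0$ otherwise.
- File $x''_{j,l,\beta}$ is defined in the same way from the second coordinate.
- File $\tau_l$ is $\mathbf e_l\otimes(1,\ldots,1)$. All remaining files are zero.

On subfile $l\in\mathcal E$, the tags select the summand with index $l$, and the addresses select one pair $(\alpha,\beta)$ at each position. Therefore subfile $l$ of $W_{f_{j,k,\gamma}}$ equals $u_l$ times component $(l,k,\gamma)$ of $Y[D_j]$. Recall that $u_l\ne0$.

*The reduction.* Let $T_0=Z_{[K']}$, which is a function of $(Y,D)$. Let $U_j$ consist of the signals of server $h$ in deliveries $(j,1),\ldots,(j,t)$.

In each delivery, all queries are functions of $T_0$. This is clear when $K'=K$, and oblivious queries are constants. Server $h$ stores a function of $Y$, so $U_j$ is a function of $(Y,T_0)$.

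The servers in $\mathcal L\setminus\{h\}$ store functions of $D$, so their signals are functions of $(D,T_0)$. By robust correctness, $(U_j,T_0,D)$ determines every $W_{f_{j,k,\gamma}}$, and hence $Y[D_j]$.

All hypotheses of Lemma 2 thus hold for large $N$. One unit of information is $\omega b$ symbols of $\mathbb F_q$, so we may take
$$\mu=\frac{K'MLb}{\omega b}=\frac{\bar M}t,\qquad\rho=\frac{tR_hL}{\omega n}.$$
The lemma gives
$$R_h\ge\frac{\omega n}L\left(\frac1{t+\bar M}-\frac{\zeta^2}t\right).$$
From $\zeta\bar M<t\le\zeta\bar M+1$ we get $t+\bar M\le2t/\zeta$ and $t+\bar M\le(1+\zeta)(1+\bar M)$. Hence
$$R_h\ge\frac{(1-\zeta-o(1))(1-2\zeta)}{1+\zeta}\cdot\frac N{L(1+\bar M)}.$$
Since $\zeta$ is arbitrary, (4) follows. ∎

## VII. Proof of Lemma 2

We reveal $Y$ in layers. Each layer removes dependence between $Y$ and $D$ at a prescribed rate per unit of information revealed, and this rate decreases from layer to layer. The idea is modeled on the Harder–Narasimhan filtration [18]. The step that relates the layers to the signals uses a conditionally independent copy, the device behind the non-Shannon inequality of Zhang and Yeung [19].

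Information is measured in units of $b\ln|\Sigma|$ nats, except in Lemma 3.

### A. Nearly Independent Addresses

**Lemma 3.** For every $\delta>0$ there is a $\kappa>0$, independent of $n$, $b$ and $\Sigma$, with the following property. Let $\mathbf d$ be uniform on $[n]^b$. Let $Y\in(\Sigma^n)^b$ and $\Gamma$ be random variables with $\mathsf I(\mathbf d;Y,\Gamma)\le\kappa b$ nats. Then, in nats,
$$\mathsf H(Y[\mathbf d]\mid\mathbf d,\Gamma)\ge\tfrac1n\mathsf H(Y\mid\Gamma)-\delta b\ln|\Sigma|.$$

*Proof.* Put $\Gamma_i=(\Gamma,Y_1,\ldots,Y_{i-1})$ and $\kappa_i=\mathsf I(d_i;Y,\Gamma)$. The $d_i$ are independent, so $\sum_i\kappa_i\le\kappa b$. By the chain rule,
$$\begin{aligned}\mathsf H(Y[\mathbf d]\mid\mathbf d,\Gamma)&\ge\sum_i\mathsf H(Y_i(d_i)\mid\mathbf d,\Gamma_i)\\&\ge\sum_i\big[\mathsf H(Y_i(d_i)\mid d_i,\Gamma_i)-\mathsf I(Y_i;\mathbf d\mid\Gamma_i)\big]\\&\ge\sum_i\mathsf H(Y_i(d_i)\mid d_i,\Gamma_i)-\kappa b.\end{aligned}\tag{9}$$

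Let $s=\sqrt\kappa\le1/2$ and fix $i$. Let $P$ be the conditional law of $Y_i(d_i)$ given $(d_i,\Gamma_i)$, chosen arbitrarily on null events. Put $\hat P=(1-s)P+s/|\Sigma|$. The quantity $-\ln\hat P(Y_i(d_i)\mid d_i,\Gamma_i)$ lies in $[0,\ln(|\Sigma|/s)]$. We compare its mean under two laws.

Under the true law, the mean is at most $\mathsf H(Y_i(d_i)\mid d_i,\Gamma_i)+2s$. Under the product of the laws of $d_i$ and $(Y_i,\Gamma_i)$, Gibbs' inequality shows that the mean is at least
$$\frac1n\sum_{d\in[n]}\mathsf H(Y_i(d)\mid\Gamma_i)\ge\frac1n\mathsf H(Y_i\mid\Gamma_i).$$
By Pinsker's inequality, the two laws are within total variation distance $\sqrt{\kappa_i}$. Hence
$$\mathsf H(Y_i(d_i)\mid d_i,\Gamma_i)\ge\tfrac1n\mathsf H(Y_i\mid\Gamma_i)-2s-\sqrt{\kappa_i}\,\ln(|\Sigma|/s).$$
Insert this into (9) and use $\sum_i\sqrt{\kappa_i}\le sb$. The total error is at most $b\,[s^2+2s+s\ln(|\Sigma|/s)]$. Since $\ln|\Sigma|\ge\ln2$, this is at most $\delta b\ln|\Sigma|$ once $s$ is small in terms of $\delta$. ∎

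### B. The Copy Step

A *refinement* of a random variable $T$ is any random variable that determines $T$. It may be defined on an enlarged probability space.

Fix $j\in[m]$. Put $O=(U_j,Y[D_j])$ and $\sigma=\mathsf H(D_j)=\ln n/\ln|\Sigma|$. For a refinement $T$ of $T_0$, define
$$v(T)=\mathsf I(Y;D\mid T),\qquad y(T)=\tfrac1n\mathsf H(Y\mid T),\qquad c(T)=\mathsf I(D;T),$$
$$w(T)=\mathsf I(O;D\mid T,D_j),\qquad r(T)=\tfrac1n\mathsf H(O\mid T,D_j).$$
Only $w$ and $r$ depend on $j$. Note that $O$ is a function of $(Y,T,D_j)$.

**Lemma 4.** Let $T$ refine $T_0$, let $T'$ refine $T$, and let $0\le\lambda\le n$. There is a refinement $\tilde T$ of $T$ with $c(\tilde T)\le c(T')+\sigma$ and
$$v(\tilde T)-\lambda y(\tilde T)\le v(T)-\lambda y(T)-[w(T)-w(T')]+\lambda[r(T)-r(T')].\tag{10}$$

*Proof.* Draw $T^*$ from the conditional law of $T'$ given $(T,O,D)$, conditionally independently of $Y$. Then $(T^*,T,O,D)$ has the same law as $(T',T,O,D)$, and
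$$\mathsf I(Y;T^*\mid T,O,D)=0.\tag{11}$$
Put $\Gamma=(T,D_j)$ and $\tilde T=(\Gamma,T^*)$. The equality of laws gives $c(\tilde T)=\mathsf I(D;T',D_j)\le c(T')+\sigma$.

Because $O$ is a function of $(Y,\Gamma)$,
$$\begin{aligned}v(T)&=\mathsf I(Y;D_j\mid T)+w(T)+\mathsf I(Y;D\mid\Gamma,O),\\ v(\tilde T)&=\mathsf I(O;D\mid\Gamma,T^*)+\mathsf I(Y;D\mid\Gamma,O,T^*)\\&=w(T')+\mathsf I(Y;D\mid\Gamma,O)-\mathsf I(Y;T^*\mid\Gamma,O).\end{aligned}$$
The last line uses the equality of laws and (11). With
$$\xi=\mathsf I(Y;D_j\mid T)+\mathsf I(Y;T^*\mid\Gamma,O)\ge0,$$
we obtain $v(T)-v(\tilde T)=w(T)-w(T')+\xi$. Similarly,
$$n\,[y(T)-y(\tilde T)]=\mathsf I(Y;D_j,T^*\mid T)=\mathsf I(O;T^*\mid\Gamma)+\xi=n\,[r(T)-r(T')]+\xi.$$
So the right side of (10) exceeds the left side by $(1-\lambda/n)\,\xi\ge0$. ∎

### C. Completion of the Proof

The claim of Lemma 2 is trivial if $\mu>1/\epsilon$, so assume $\mu\le1/\epsilon$. Set
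$$\Delta=\frac\epsilon3,\qquad\ell=\lceil\Delta^{-2}\rceil,\qquad\delta=\frac\Delta{2\ell+2},\qquad\lambda_i=(\ell+1-i)\Delta\quad\text{for }i\in[\ell+1].$$
Define $\eta_{\ell+1}=1$ and, for $i=\ell,\ldots,1$,
$$\eta_i=\delta\Big(\frac1{\epsilon\,\eta_{i+1}}+\sigma\Big)^{-1}.\tag{12}$$
Then $1/\eta_i\le C_1(1+\sigma)$ for all $i$, where $C_1$ depends only on $\epsilon$. We require $C\ge\max\{\lambda_1,3/\Delta\}$.

*Step 1: The layers.* For $i\in[\ell]$, let
$$\Phi_i(T)=v(T)-\lambda_iy(T)+\eta_ic(T).$$
This functional is bounded below by $-\lambda_i$. Given $T_{i-1}$, choose a refinement $T_i$ of it with two properties. First, $\Phi_i(T_i)\le\Phi_i(T_{i-1})$. Second, $\Phi_i(T_i)$ is within $\delta$ of the infimum of $\Phi_i$ over all refinements of $T_{i-1}$. Finally, put $T_{\ell+1}=(T_\ell,Y)$. This construction does not involve $j$.

Write $v_i=v(T_i)$, and similarly for the other quantities. For all $i\in[\ell+1]$,
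$$\lambda_i(y_{i-1}-y_i)+\eta_i(c_i-c_{i-1})\le v_{i-1}-v_i.\tag{13}$$
For $i\le\ell$, this is the first property of $T_i$. For $i=\ell+1$, both sides equal $v_\ell$.

Both terms on the left of (13) are nonnegative. Moreover,
$$v_0+c_0=\mathsf I(D;Y,T_0)=\mathsf I(D;T_0\mid Y)\le\mu.$$
Summing (13) therefore gives
$$\sum_{i=1}^{\ell+1}\lambda_i(y_{i-1}-y_i)\le\mu,\qquad c_i-c_{i-1}\le\frac\mu{\eta_i}.\tag{14}$$
In particular, $\mathsf I(D;Y,T_\ell)=c_{\ell+1}\le C_2(1+\sigma)$, where $C_2$ depends only on $\epsilon$.

*Step 2: Choice of $j$.* The $D_j$ are independent, so some $j$ satisfies $\mathsf I(D_j;Y,T_\ell)\le C_2(1+\sigma)/m$. In nats, this bound is
$$\frac{C_2\,b\ln(n|\Sigma|)}m\le\frac{C_2}C\,b.$$
Fix this $j$. Take $C$ so large that $C_2/C\le\min\{\kappa,\delta\ln2\}$, with $\kappa$ from Lemma 3. Then $\mathsf I(D_j;Y,T_\ell)\le\delta$ in our units.

Let $i\in[\ell]$. The tuple $(Y,U_j,T_i)$ is a function of $(Y,T_\ell)$, so Lemma 3 applies with $\Gamma=(U_j,T_i)$. Together with hypothesis 3 of Lemma 2, it gives
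$$w_i\ge\mathsf I(Y[D_j];D\mid U_j,T_i,D_j)=\mathsf H(Y[D_j]\mid U_j,T_i,D_j)\ge\tfrac1n\mathsf H(Y\mid U_j,T_i)-\delta.$$
Also,
$$\mathsf H(Y\mid U_j,T_i)\ge\mathsf H(Y\mid O,T_i,D_j)=\mathsf H(Y\mid T_i,D_j)-nr_i\ge ny_i-\delta-nr_i.$$
Hence
$$y_i\le r_i+w_i+2\delta.\tag{15}$$

*Step 3: Comparison of consecutive layers.* For $i\in[\ell]$, apply Lemma 4 with $T=T_i$, $T'=T_{i+1}$ and $\lambda=\lambda_i$. The resulting $\tilde T$ refines $T_{i-1}$, so $\Phi_i(T_i)\le\Phi_i(\tilde T)+\delta$. By (10), (12) and (14),
$$\begin{aligned}w_i-w_{i+1}&\le\lambda_i(r_i-r_{i+1})+\eta_i(c_{i+1}-c_i+\sigma)+\delta\\&\le\lambda_i(r_i-r_{i+1})+2\delta.\end{aligned}$$
We have $y_{\ell+1}=r_{\ell+1}=w_{\ell+1}=0$. Summing the last inequality from $i$ to $\ell$ and using (15), we get
$$y_i\le\sum_{s=i}^\ell(1+\lambda_s)(r_s-r_{s+1})+\Delta,\qquad i\in[\ell].\tag{16}$$

*Step 4: Summation.* Put $\pi_0=0$ and $\pi_i=1/(1+\lambda_i)$ for $i\in[\ell+1]$. Then $0\le\pi_{i+1}-\pi_i\le\Delta$ for $0\le i\le\ell$, where the case $i=0$ uses $\ell\Delta\ge1/\Delta$.

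Multiply (16) by $\pi_i-\pi_{i-1}$ and sum over $i\in[\ell]$. Summation by parts gives
$$\sum_{i=0}^\ell\pi_i(y_i-y_{i+1})\le r_1+\Delta.$$
The differences $y_i-y_{i+1}$ are nonnegative and sum to $y_0\le1$. Replacing $\pi_i$ by $\pi_{i+1}$ therefore costs at most $\Delta$. By the Cauchy–Schwarz inequality and (14),
$$y_0^2\le\left(\sum_{i=0}^\ell\frac{y_i-y_{i+1}}{1+\lambda_{i+1}}\right)\left(\sum_{i=0}^\ell(1+\lambda_{i+1})(y_i-y_{i+1})\right)\le(r_1+2\Delta)(1+\mu).$$
Finally, $y_0\ge1-\mu/n$ gives $y_0^2\ge1-2\mu/n$, and $r_1\le\mathsf H(O)/n\le\rho+1/n$. Therefore
$$\rho\ge\frac1{1+\mu}-\frac3n-2\Delta\ge\frac1{1+\mu}-\epsilon.\qquad∎$$

## VIII. MAN-PDA and Its Optimality (Proofs of Theorems 3 and 4)

*Converse.* The right side of (4) increases with $E_h$. By Lemma 1, summing (4) over $h$ gives $R^*_{\rm R}(M)\ge(1-o(1))\Lambda(M)$. The slack in the definition of achievability does not matter, since it can be taken to be $1/N$. By Remark 1, the bound holds in all three systems.

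*Achievability.* For rational $\rho\in(0,1]$, take a MAN-PDA with $J\ge|\mathcal F|^K$ and $t=\rho J$. By (1), $Z/F=\rho$ and $S/F\le1/\rho-1$. The set of achievable pairs is closed, so every real $\rho\in(0,1]$ is allowed.

For $M'\ge0$, choose $\rho=E/(E+LM')$. Theorem 1 gives the load $\Lambda(M')+\chi K$ with memory
$$M'\ \ \text{(R-GFR)},\qquad M'+\chi\ \ \text{(RP-GFR)},\qquad M'+\chi+\rho N\ \ \text{(RSP-GFR)}.$$
The assumption $K(M+1)=o(N)$ implies $\chi K=o(\Lambda(M))$.

For Theorem 4, take $M'=M$ in the R-GFR system and $M'=M-\chi$ in the RP-GFR system. In the second case, $\Lambda(M')/\Lambda(M)\to1$ if $\chi=0$ or $M\to\infty$.

For Theorem 3, take $M'=M-1-2N/M$. Since $M/\sqrt N\to\infty$, we have $M'/M\to1$. For large $N$, $\rho N\le N/M'\le2N/M$, so the memory used is at most $M$. ∎

Remark 4 follows in the same way. For fully coded codes $\chi=0$, so the achieved load does not depend on $K$, and the second statement of Theorem 2 applies. For other codes, use the bounds $E_h\ge1$ and $E_h\ge L-1$ from Lemma 1.

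## IX. Numerical Results

Table I evaluates Theorem 4 for $(L,H)=(15,20)$, the code parameters used in the numerical results of [6]. The field is assumed large enough for the codes to exist. The entries are limits. Our proof does not give a useful rate of convergence.

**Table I.** The limit of $R^*_{\rm R}(M)/N$ for fixed $K$ and $M$, when $\mathcal F$ contains all polynomials of degree at most four.

| $M$ | $0$ | $1$ | $10$ | $100$ |
|---|---|---|---|---|
| Fully coded ($E=15$) | $1.333$ | $0.667$ | $0.121$ | $0.0132$ |
| Systematic ($E=5$) | $1.333$ | $0.333$ | $0.043$ | $0.0044$ |

Without a cache, the servers must send essentially everything they store. Caching $M$ files' worth of the library and downloading the rest would leave the limit at $4/3$. In contrast, a coded cache of one file halves the load for the fully coded code and divides it by four for the systematic code.

## X. Conclusion

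We studied cache-aided retrieval of arbitrary symbol-wise functions from any $L$ of $H$ MDS coded servers. For fully coded and high-rate systematic codes, demands that include the polynomials of degree four, and $K(M+1)=o(N)$, the optimal zero-error load is asymptotic to $\frac HL\cdot\frac{EN}{E+LM}$. In this regime, quartic polynomials cost as much as arbitrary functions. Security and privacy do not change the leading term when $M/\sqrt N\to\infty$.

This paper does not determine the secure tradeoff for $M=O(\sqrt N)$, the tradeoff for $M$ proportional to $N$, or the leading constant for quadratic and cubic demands or for the remaining MDS codes. It does not change the gaps in [6] for linear demands. Reducing the subpacketization of the scheme is a further open problem.
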